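# A Sharp Threshold for Exact Sampling with Color-Symmetric Bounding Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many colors Huber's bounding chain needs in order to sample exactly from the proper $k$-colorings of every graph with $n$ vertices and large maximum degree $\Delta$. Huber proved a polynomial running time for $k>\Delta(\Delta+2)$. We show that his chain stops in $O(n\ln n)$ expected steps once $k\ge(1+\epsilon)\Delta^2/\ln\Delta$, and we prove a matching lower bound for a whole class of chains. Consider any bounding chain that recolors a uniformly random vertex using the colors of its neighbors, treats the colors symmetrically, and tracks improper as well as proper colorings. For fixed large $\Delta$ and $\Delta^{1+\epsilon}\le k\le(1-\epsilon)\Delta^2/\ln\Delta$, such a chain needs $\exp(\Omega(n))$ steps on a random $\Delta$-regular graph. This remains true if the chain stores a union of $\exp(n/\Delta^9)$ product sets, adapts its coupling to the past, and exempts a fixed set of $\Delta/\ln^3\Delta$ colors from the symmetry. Throughout this range Huber's coupling coalesces in $O(n^2\ln k)$ steps, so there is an exponential gap between coalescence and its detection by these chains. Finally, we show that exempting $\Delta$ colors gives a fast chain for all $k\ge22\Delta$.

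## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson [14], produces an exact sample from a Markov chain once the trajectories from all starting states are known to have met. Huber [9], and independently Häggström and Nelander [8], showed how to obtain this knowledge for proper colorings. Their *bounding chain* keeps a list of possible colors at each vertex, and stops when every list has one element.

Huber's analysis requires $k>\Delta(\Delta+2)$, although $k>2\Delta$ is enough for rapid mixing [11]. There are several natural ways to try to close this gap. One may sharpen the analysis, or replace his coupling by a better one. One may also store several systems of lists at once, as Huber does in the same paper for sink free orientations, where one system makes no progress and two suffice. We show that, as long as the colors are treated alike, these ideas together gain a factor of $(1+o(1))\ln\Delta$ and no more.

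In the next section we define the class of chains, and in section 3 we recall Huber's chain and check that its coupling coalesces. Section 4 gives the improved analysis. Sections 5 and 6 contain the lower bounds, and section 7 shows what can be done with more asymmetry.

A *box* is a product of lists, and a chain has *width* $w$ if it stores a union of at most $w$ boxes. In each step one vertex is recolored by a random function of its neighbors' colors. The law of this function may depend on the past, but it must be invariant under renaming of the colors outside a fixed set of *special* colors. The new boxes must cover the images of all colorings in the old boxes, proper or not. Unless stated otherwise the vertex is chosen uniformly at random. We write $T$ for the number of steps until only one coloring is stored. Huber's chain has width one and no special colors.

**Theorem 1** *Let $\epsilon>0$ and let $\Delta$ be sufficiently large. If $k\ge(1+\epsilon)\Delta^2/\ln\Delta$, then on every graph of maximum degree $\Delta$, Huber's chain satisfies $E[T]\le6n\ln n$.*

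Our main result shows that the constant cannot be improved. Call a $\Delta$-regular graph *typical* if every adjacency eigenvalue other than the largest has absolute value at most $3\sqrt\Delta$, and every independent set has at most $3n\ln\Delta/\Delta$ vertices.

**Theorem 2** *Let $0<\epsilon<1$, let $\Delta$ be sufficiently large, and suppose that*

$$\Delta^{1+\epsilon}\le k\le(1-\epsilon)\frac{\Delta^2}{\ln\Delta}.\tag{1}$$

*On a typical $\Delta$-regular graph with $n\ge\Delta^9$ vertices, every bounding chain with width at most $\exp(n/\Delta^9)$ and at most $\Delta/\ln^3\Delta$ special colors satisfies*

$$P\left(T\le\exp(n/\Delta^9)\right)\le\exp(-n/\Delta^9).$$

If $\Delta<k<\Delta^{1+\epsilon}$, the theorem applies with the smaller degree $\lfloor k^{1/(1+\epsilon)}\rfloor$. So for chains with no special colors and subexponential width, on the class of graphs of maximum degree at most $\Delta$, the threshold for polynomial running time is $(1+o(1))\Delta^2/\ln\Delta$. Huber's chain attains it.

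For width one there is also a bound that needs neither expansion nor a random order of updates.

**Theorem 3** *For $0<\epsilon<1$ there is $\kappa>0$ such that the following holds when $\Delta$ is sufficiently large and $k$ satisfies (1). On every $\Delta$-regular graph, and for every sequence of update vertices fixed in advance, every bounding chain of width one with no special colors satisfies*

$$P(T\le t)\le(t+1)e^{-\kappa\Delta}.$$

*On the complete graph $K_{\Delta+1}$ this holds with up to $\Delta/\ln^3\Delta$ special colors.*

The number of special colors in these theorems is best possible up to the factor $\ln^3\Delta$.

**Theorem 4** *Let $\Delta$ be sufficiently large and $k\ge22\Delta$. There is a bounding chain for the heat bath chain, with width one and $\Delta$ special colors, that satisfies $E[T]\le6n\ln n$ on every graph of maximum degree $\Delta$.*

Previously, Bhandari and Chakraborty [1] gave a bounding chain for $k>3\Delta$. A preliminary version of their paper reached $k>2e\Delta^2/\ln\Delta$, so the order of magnitude in Theorem 1 had already appeared as an upper bound. Jain, Sah and Sawhney [10] reached $(8/3+o(1))\Delta$, and Ding, Liu, Yin and Zhou [3] reached $(2.5+o(1))\Delta$. All three linear bounds use the COMPRESS update of [1], which singles out $\Delta$ colors, and so Theorem 2 does not apply to them. Theorem 4 uses the same update. It does not improve their constants. Its purpose is to show that the size of the special set alone separates a nearly quadratic threshold from a linear one.

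The closest lower bound is also in [3]. For $k<2.5\Delta-1$ it exhibits a configuration of lists from which no coupling contracts the expected total list size. That result allows arbitrary asymmetry, but it concerns one step from one configuration of a single box. Our bounds concern the running time itself. They assume no contraction property, hold up to nearly quadratic $k$, and allow exponentially many boxes. For spin glasses on lattices, Péron and Budzynski [13] give numerical evidence that a bounding chain can fail while its coupling coalesces, and suggest retaining correlations between sites. For colorings, Theorem 2 and Lemma 1 below prove such a gap, and show that subexponentially many boxes cannot close it.

These are limits on a method. They do not cover updates that read more than the neighbors' colors, chains that discard improper colorings, or exact samplers of other kinds such as [7].

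## 2 Models

Let $G=(V,E)$ be the graph, $N(v)$ the set of neighbors of $v$, and $C$ the set of $k$ colors. A *state* is any element of $C^V$.

### 2.1 Updates and Special Colors.

An *update* at $v$ is a function $f:C^{N(v)}\to C$ such that $f(x)$ is never a color appearing in $x$. It acts on a state by recoloring $v$. A random update is a *heat bath* update if, for each $x$, the color $f(x)$ is uniform over the colors absent from $x$. Our lower bounds do not need this property.

Fix a set $A\subseteq C$ of special colors, and call the other colors *ordinary*. A random update is *symmetric* if, for every permutation $\pi$ of $C$ that fixes each special color, the function $x\mapsto\pi^{-1}(f(\pi\circ x))$ has the same law as $f$.

### 2.2 Bounding Chains of Width $w$.

A box is a set $\prod_vW(v)$ with $\emptyset\ne W(v)\subseteq C$. A bounding chain of width $w$ is a random sequence $S_0=C^V,S_1,S_2,\dots$ in which each $S_t$ is a union of at most $w$ boxes. Step $t$ has three parts.

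1. A vertex $v_t$ is chosen uniformly and independently of the past. (In Theorem 3 it is fixed in advance.)
2. An update $f_t$ at $v_t$ is drawn. Its conditional law, given the past and $v_t$, is symmetric.
3. A set $S_t\supseteq f_t(S_{t-1})$ is chosen, in any way, from the history so far.

We put $T=\min\{t:|S_t|=1\}$, and we may assume that $|S_t|=1$ for all $t\ge T$. No limit is placed on computation. For $w=1$, the locality of updates and the containment in part 3 are the conventions of [3].

Later vertices are independent of the history. Part 2 therefore remains true after conditioning on the whole sequence $v_1,v_2,\dots$, which we call the *schedule*.

### 2.3 Typical Graphs.

Fix a large $\Delta$ and let $n\to\infty$. With probability tending to one, a random $\Delta$-regular graph has all nontrivial eigenvalues at most $2\sqrt{\Delta-1}+1$ in absolute value [5], and has independence number $(2+o_\Delta(1))n\ln\Delta/\Delta$ [6]. Such a graph is typical.

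## 3 Coupling From the Past

A bounding chain with heat bath updates gives an exact sampler in the standard way [14, 1]. Run independent blocks of $\lceil2E[T]\rceil$ steps, each placed before the previous ones in time, until some block ends with a single state. Then carry that state through the later blocks. At most two blocks are needed in expectation.

### 3.1 Huber's Chain.

The *permutation update* draws a uniformly random ordering of $C$, and lets $f(x)$ be the first color absent from $x$. It is a heat bath update, and it is symmetric with $A=\emptyset$.

Given lists $W$ and a vertex $v$, let $F$ be the union of the lists of the neighbors of $v$. Let $B$ be the union of those lists that have one element. Call the colors outside $F$ *free*. Huber's step reads the ordering, skipping the colors in $B$, until it has read either a free color or $\Delta+1$ colors. The colors read form the new list of $v$.

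### 3.2 Coalescence of the Coupling.

The next lemma is the usual Hamming distance argument [11, 2], followed by a union bound.

**Lemma 1** *If $k\ge4\Delta$, then $t$ permutation updates at uniformly random vertices map all of $C^V$ to one state, except with probability at most $nk^ne^{-t/(3n)}$.*

**Proof.** Suppose two states differ on a set $D$, and let $d(v)=|N(v)\cap D|$. They give $v$ different new colors only if the first color available in at least one of them is available in exactly one. This has probability at most $2d(v)/(k-\Delta)$. Since $\sum_vd(v)\le\Delta|D|$, the expected size of $D$ after one step is at most

$$|D|\left(1-\frac1n+\frac{2\Delta}{n(k-\Delta)}\right)\le|D|\left(1-\frac1{3n}\right).$$

Now compare each of the $k^n$ states with one fixed state. □

## 4 Running Time of Huber's Chain

Call $v$ *crowded* if it has fewer than $8\Delta$ free colors. Crowding can only occur when some neighbor has more than one color in its list. We will show that it is unlikely even given such a neighbor.

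Fix a schedule $v_1,\dots,v_t$ that contains every vertex, and fix $v$. Order its neighbors $u_1,u_2,\dots$ by the times of their last updates. Let $E_i$ be the event that $u_i$ is the first of them whose list at time $t$ has more than one color. This event is decided at the last update of $u_i$.

**Lemma 2** *Let $\Delta$ be large and $k\ge9\Delta$. Consider a chain of width one that takes Huber's step at an uncrowded vertex, and at a crowded vertex replaces its list by one with at most $\Delta+1$ colors. Suppose that for every such schedule, every $v$, and every $i$ with $P(E_i)>0$,*

$$P(v\text{ is crowded at time }t\mid E_i)\le e^{-\Delta}.\tag{2}$$

*Then $E[T]\le6n\ln n$.*

**Proof.** Let $Y(u)=|W(u)|$ if $|W(u)|\ge2$, and $Y(u)=0$ otherwise. Let $y_t(u)$ be the expectation of $Y(u)$ at time $t$, given the schedule. It depends only on $v_1,\dots,v_t$. Let $\tau$ be the first time by which every vertex has been chosen, let $t\ge\tau$, and put $v=v_{t+1}$.

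Suppose $v$ is not crowded. Let $q$ be the number of colors of $F\setminus B$ that precede all free colors in the ordering. The new value of $Y(v)$ is at most $2q$. Given the current lists,

$$E[q]\le\frac{|F\setminus B|}{8\Delta}\le\frac1{8\Delta}\sum_{u\in N(v)}Y(u).$$

If $v$ is crowded then some $E_i$ occurs, and $P(E_i)\le y_t(u_i)/2$. By (2),

$$y_{t+1}(v)\le\left(\frac1{4\Delta}+\frac{(\Delta+1)e^{-\Delta}}2\right)\sum_{u\in N(v)}y_t(u)\le\frac1{2\Delta}\sum_{u\in N(v)}y_t(u).$$

Averaging over $v_{t+1}$, each step after $\tau$ multiplies the expectation of $\sum_uy_t(u)$ by at most $1-1/(2n)$. At time $\tau$ the sum is at most $n(\Delta+1)\le n^2$. Hence $P(T>\tau+s)\le n^2e^{-s/(2n)}$. Since $E[\tau]\le n\ln n+n$ and $n>\Delta$ is large, we get $E[T]\le5n\ln n+3n+2\le6n\ln n$. □

**Proof of Thm 1.** We verify (2). Condition on a history, up to the last update of $u_i$, in which $E_i$ holds. The lists of $u_1,\dots,u_i$ contain at most $2\Delta$ colors. Fix $K=k-2\Delta$ colors outside them.

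The remaining lists are formed by at most $\Delta^2$ draws. Given the past, each draw is uniform on a set of at least $K$ colors. So when $q$ of our fixed colors have not yet been drawn, the next draw takes one of these with probability at most $q/K$. The number never drawn therefore stochastically dominates the number of empty bins when $\Delta^2$ balls are thrown into $K$ bins. The mean of that number is

$$\mu=K(1-1/K)^{\Delta^2}\ge\Delta^{2-1/(1+\epsilon)-o(1)}\ge16\Delta.$$

The indicators of empty bins are negatively associated and obey the Chernoff bounds [4]. Thus fewer than $8\Delta$ colors are free with probability at most $e^{-\mu/8}\le e^{-2\Delta}$. □

## 5 The Lower Bound for One Box

The idea is to evaluate an update on a sequence of inputs, each of which contains every color seen so far. The update must then keep returning new colors, and symmetry makes these colors uniformly random. Long random lists around a vertex thus force a long random list at that vertex.

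In this section and the next we assume (1) and $|A|\le\Delta/\ln^3\Delta$. Asymptotic notation refers to $\Delta\to\infty$ with $\epsilon$ fixed.

### 5.1 Rich Vertices.

We first choose constants depending only on $\epsilon$. Let $\eta=\epsilon/28$ and $m=\lceil4/\eta\rceil$. Take $0<\beta\le\epsilon^2/2$ so small that

$$2\beta\ln\frac e{2\beta}+4\beta\eta\le\frac{\epsilon\eta}4.\tag{3}$$

Let $M=\lceil6/\beta\rceil$ and $\alpha=1/(2M^2)$. Take $0<\zeta\le1/(2M)$ with $(2\zeta)^{\beta/2}\le1/8$. The quantities that grow with $\Delta$ are

$$j=\left\lceil\frac{\eta\Delta}{\ln\Delta}\right\rceil,\qquad\ell=\left\lceil\frac{(1+\epsilon)k\ln\Delta}\Delta\right\rceil,\qquad g=\frac{k\sqrt{\ln\Delta}}\Delta,\qquad r=\frac{12\Delta}{\ln^2\Delta}.$$

Note that $|A|\le r=o(j)$ and $(1+\epsilon)\eta\le\ell j/k\le(1+\epsilon+o(1))\eta$. The upper bound in (1) gives $\ell\le(1-\epsilon^2)\Delta+1$, and hence

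$$\ell+\beta\Delta/2+|A|\le(1-\alpha)\Delta.\tag{4}$$

Write $W(U)=\bigcup_{u\in U}W(u)$. We call $v$ *rich* if the following hold for all $U\subseteq N(v)$.

- **(R1)** If $|U|\ge\eta j$, then $|W(U)|>j$.
- **(R2)** If $|U|\ge\alpha\Delta$, then $|W(U)|>(1-\zeta)k$.
- **(R3)** If $|U|\ge(1-\beta)\Delta$, then $|W(U)|>k-j$.

Since $k-j>\Delta$, a box with a rich vertex contains more than one state.

Alongside the given chain we run an auxiliary process driven by the same updates. Each vertex has a list $W(v)$ and a *nominal list* $L(v)$, both initially $C$. It may also carry a *mark* or a *label*, and initially it has neither. At step $t$, with $v=v_t$, erase any mark or label of $v$ and set

$$W(v)=f_t\Big(\prod_{u\in N(v)}W(u)\Big).$$

Then do one of the following.

1. If $v$ is not rich, mark $v$ and set $L(v)=C$.
2. If $v$ is rich and $W(v)$ contains a special color that is not the label of any neighbor, label $v$ with the least such color and set $L(v)=C$.
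3. Otherwise set $L(v)=W(v)$.

In section 6 we will also *reset* some vertices between steps, in a way determined by the history. Resetting $u$ replaces $W(u)$ by some nonempty set, erases its label, and marks it. It does not change $L(u)$.

Three facts hold at all times, with or without resets. A label of $u$ belongs to $W(u)$. Adjacent vertices never have the same label. A vertex with no mark and no label has $W(u)=L(u)$.

### 5.2 Probing a Symmetric Update.

**Lemma 3** *Condition on the past and on $v_t=v$, and let $L$ be the new nominal list of $v$. For every fixed $J\subseteq C$:*

1. *If $|J|\le j$, then $P(|L\setminus J|<m)\le\Delta^{-\epsilon}$.*
2. *If $|J|\ge\zeta k$, then $P(|L\cap J|<g)\le(\ln\Delta)^{-1/3}$.*
3. *If $|J|=j$, then $P(L\cap J=\emptyset)\le e^{-(1+\epsilon/2)\eta}$.*

**Proof.** If $v$ is not rich then $L=C$ and there is nothing to prove. So let $v$ be rich, and write $f=f_t$. An *input* is an element of $\prod_{u\in N(v)}W(u)$. Let $J_0=J$ in part 3, and $J_0=\emptyset$ in the other parts.

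*The first input.* We build an input $x_1$ with few colors. While at least $\Delta/M$ neighbors are unassigned, choose $M$ disjoint groups of them, each of size $\lfloor\Delta/M^2\rfloor\ge\alpha\Delta$. By (R2), more than $(1-M\zeta)k\ge k/2$ colors occur in some list of every group. Pick such a color outside $J_0$, and assign it to one vertex from each group whose list contains it. This is done at most $\Delta/M$ times.

Give each remaining neighbor a color from its list, outside $J_0$ if possible. By (R1), fewer than $\eta j$ of them are forced into $J_0$. Finally, change the color of each labeled neighbor to its label. The set $Q_0$ of colors in $x_1$ contains the labels of all the neighbors, and

$$|Q_0|\le\frac{2\Delta}M+|A|\le\frac{\beta\Delta}2,\qquad|J_0\cap(A\cup Q_0)|\le2\eta j.\tag{5}$$

*The later inputs.* Call a set of colors *matchable* if its elements can be assigned to distinct neighbors whose lists contain them. The set $Q_0$ is matchable. Every matchable $Q\supseteq Q_0$ is exactly the set of colors of some input, because unmatched neighbors can keep their colors from $x_1$. Fix one such input for each $Q$, using $x_1$ for $Q_0$.

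We define colors $c_1,\dots,c_\ell$, and put $Q_i=Q_0\cup\{c_1,\dots,c_i\}$. At stage $i$, evaluate $f$ on the input $x_i$ chosen for $Q_{i-1}$. The answer lies outside $Q_{i-1}$. If it is ordinary, call it $c_i$. The probing ends when an answer is special, or when some $Q_i$ is not matchable. Each $c_i$ not defined by then is drawn uniformly from $C\setminus(A\cup Q_{i-1})$, using extra randomness.

Given $c_1,\dots,c_{i-1}$, the color $c_i$ is uniform on $C\setminus(A\cup Q_{i-1})$. To see this for an answer of $f$, note that a transposition of two colors in this set fixes $x_1,\dots,x_i$ and $c_1,\dots,c_{i-1}$. By symmetry the two colors are equally likely values of $f(x_i)$, given the earlier answers. By (4) and (5), the set has at least $k-\Delta$ elements.

Let $\nu$ be the first $i$ for which $Q_i$ is not matchable, with $\nu=\infty$ if there is none. Then

$$c_i\in L\quad\text{for all }i\le\min(\nu,\ell).\tag{6}$$

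Indeed, a special answer lies outside $Q_0$, so it is not the label of a neighbor, and it makes $L=C$. If no answer is special, the colors in (6) are values of $f$ on inputs.

*The length of the probing.* We claim that for $i\le\ell$,

$$P(\nu\le i)\le\frac{ij}{k-\Delta}+2^{-\Delta}.\tag{7}$$

For a set $X$ of colors, let $H(X)$ be the set of neighbors whose lists meet $X$. Call $X$ *tight* if $|H(X)|=|X|$. The function $|H(X)|$ is submodular, and is at least $|X|$ on subsets of a matchable set. So a union of tight subsets of a matchable set is tight. When $\nu\ge i$, let $X_i$ be the largest tight subset of $Q_{i-1}$, and let $U_i=H(X_i)$.

If $\nu=i$, Hall's theorem gives $X\subseteq Q_{i-1}$ with $|H(X\cup\{c_i\})|\le|X|$. Then $X$ is tight and $H(\{c_i\})\subseteq H(X)\subseteq U_i$. In other words, $c_i\notin W(N(v)\setminus U_i)$. When $|U_i|\le\beta\Delta$, (R3) bounds the conditional probability of this by $j/(k-\Delta)$.

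Suppose instead that some $U=U_i$ has more than $\beta\Delta$ elements. We have $|U|=|X_i|\le(1-\alpha)\Delta$ by (4) and (5). Moreover $X_i$ contains at least $\beta\Delta/2$ of the colors $c_1,\dots,c_\ell$, and these all lie outside $W(N(v)\setminus U)$. For a fixed such $U$, (R2) says that fewer than $\zeta k$ colors lie outside that set. A union bound over $U$ and the set of indices bounds the probability of this case by

$$2^\Delta\,2^\ell\,(2\zeta)^{\beta\Delta/2}\le2^{-\Delta}.$$

This proves (7).

*The three estimates.* In part 1, failure requires that $\nu<m$ or that one of $c_1,\dots,c_m$ lies in $J$. The probability is at most $2mj/(k-\Delta)+2^{-\Delta}\le\Delta^{-\epsilon}$, by the lower bound in (1).

In part 2, take $i=\lceil4g/\zeta\rceil\le\ell$. Each of $c_1,\dots,c_i$ lies in $J$ with conditional probability at least $(\zeta k-\Delta)/k\ge\zeta/2$. By the Chernoff bound, fewer than $g$ of them do so with probability at most $e^{-g/4}$. By (7), $P(\nu\le i)=O(1/\sqrt{\ln\Delta})$. Now use (6).

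In part 3, consider the event that $\nu\ge i$ and $c_1,\dots,c_{i-1}\notin J$. It is determined by $c_1,\dots,c_{i-1}$, and for $i\le\ell$ its probability is at least

$$1-\frac{2\ell j}{k-\Delta}-2^{-\Delta}\ge1-5\eta.$$

Given this event, $c_i\in J$ with probability at least $(1-2\eta)j/k$, by (5). Summing these disjoint possibilities and using (6),

$$P(L\cap J\ne\emptyset)\ge(1-7\eta)\frac{\ell j}k\ge(1-7\eta)(1+\epsilon)\eta\ge(1+\epsilon/2)\eta.\qquad\square$$

### 5.3 Unlucky Vertices.

Consider (R1)–(R3) with $L$ in place of $W$, and with each lower bound on $|U|$ decreased by $r$. Call $v$ *unlucky* if one of these modified conditions fails. Since $W(u)=L(u)$ at vertices with no mark or label, we have the following.

$(*)$ *If $v$ is not unlucky and at most $r$ of its neighbors are marked or labeled, then $v$ is rich.*

**Lemma 4** *There is $\kappa=\kappa(\epsilon)>0$ with the following property. Fix the schedule, a time $t$, and a set $I$ of vertices with pairwise disjoint neighborhoods. The probability that every vertex of $I$ is unlucky at time $t$ is at most $e^{-\kappa\Delta|I|}$.*

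**Proof.** The nominal list of $u$ at time $t$ is decided at the last update of $u$. A *pattern* is an intersection of events $\mathcal E_u$ over some set of vertices, where $\mathcal E_u$ is decided at that update and has conditional probability at most a constant $p_u$ given the earlier history. Its probability is at most its *weight* $\prod p_u$. Patterns on disjoint sets of vertices intersect in a pattern whose weight is the product of their weights. It therefore suffices to cover the event that $v$ is unlucky by patterns on $N(v)$ of total weight $e^{-\Omega(\Delta)}$.

If a condition fails, then it fails for a set $U$ of the smallest permitted size $s$. Order $U$ by last update, and let $J_u$ be the union of the nominal lists preceding that of $u$. Vertices that have never been updated come first. They have $L(u)=C$, and for them the events below are empty.

For (R1), $s=\lceil\eta j-r\rceil\ge\eta j/2$. If $|L(U)|\le j$, then at most $j/m\le s/2$ vertices contribute $m$ or more new colors. So the event

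$$\mathcal E_u=\{|J_u|\le j,\ |L(u)\setminus J_u|<m\}$$

occurs for at least $s/2$ vertices. By part 1 of Lemma 3, and since $\Delta/s=O(\ln\Delta)$, the total weight is at most

$$(e\Delta/s)^s\,2^s\,\Delta^{-\epsilon s/2}\le\Delta^{-\epsilon s/3}=e^{-\Omega(\Delta)}.$$

For (R2), $s=\lceil\alpha\Delta-r\rceil$. At most $k/g=o(\Delta)$ vertices contribute $g$ or more new colors. So if $|L(U)|\le(1-\zeta)k$, the event

$$\mathcal E_u=\{|C\setminus J_u|\ge\zeta k,\ |L(u)\setminus J_u|<g\}$$

occurs for at least $\alpha\Delta/2$ vertices. By part 2, the total weight is at most $4^\Delta(\ln\Delta)^{-\alpha\Delta/6}=e^{-\Omega(\Delta)}$.

For (R3), $s\ge(1-2\beta)\Delta$, and some set $J$ of $j$ colors is disjoint from $L(u)$ for every $u\in U$. By part 3, the total weight over all $U$ and $J$ is at most

$$\left(\frac e{2\beta}\right)^{2\beta\Delta}\left(\frac{ek}j\right)^j\exp\big(-(1+\epsilon/2)(1-2\beta)\eta\Delta\big).$$

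Since $k/j\le\Delta/\eta$, the middle factor is at most $e^{(\eta+o(1))\Delta}$. By (3), the product is at most $e^{-(\epsilon\eta/4-o(1))\Delta}$. □

**Proof of Thm 3.** Run the auxiliary process with no resets. A box that contains a set also contains the product of its projections. By induction, $\prod_vW(v)\subseteq S_t$ at every time $t$.

Except with probability $(t+1)e^{-\kappa\Delta}$, there is no $i\le t+1$ for which $v_i$ is unlucky at time $i-1$. If $A=\emptyset$ there are no labels, and on the complete graph at most $|A|\le r$ vertices are labeled. Induction using $(*)$ now shows that no vertex is marked up to time $t$, and that $v_{t+1}$ is rich at time $t$. Hence $|S_t|>1$. □

## 6 The Lower Bound for Many Boxes

A union of boxes need not contain the product of its projections. We will keep the auxiliary box inside $S_t$ by resetting a few vertices from time to time. Expansion then removes the resulting marks faster than they are created.

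Assume the hypotheses of Theorem 2, and divide time into *rounds* of $b=\lfloor n/\Delta^4\rfloor$ steps. A step is *isolated* if no other step of its round uses a vertex within distance two of its own.

### 6.1 Finding a Large Box.

The next lemma is a covering argument of the kind used for rectangles in communication complexity [12].

**Lemma 5** *Suppose the auxiliary box is contained in $S_t$ at the start of a round, and that $h$ steps of the round are not isolated. If the chain has width $w$, then at the end of the round we can make the auxiliary box a subset of $S_{t+b}$ by resetting at most*

$$(\Delta+1)h+(\Delta+1)^2k\ln w$$

*vertices.*

**Proof.** Partition $V$ as follows. One part $\Lambda_0$ is the union of the closed neighborhoods of the vertices used by non-isolated steps. The closed neighborhood of the vertex of each isolated step is a part. Every remaining vertex is a part by itself.

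The updates of the round act on these parts separately. So the image of the initial auxiliary box is a product $\prod_\Lambda R_\Lambda$, and this product is contained in $S_{t+b}$. For $\Lambda\ne\Lambda_0$, the projections of $R_\Lambda$ are exactly the lists $W(u)$, $u\in\Lambda$, at the end of the round. Choose $R'_\Lambda\subseteq R_\Lambda$ with the same projections and at most $(\Delta+1)k$ elements. Let $R'_{\Lambda_0}$ consist of any one element of $R_{\Lambda_0}$.

Some box $\Gamma=\prod_u\Gamma(u)$ of $S_{t+b}$ contains at least a fraction $1/w$ of $\prod_\Lambda R'_\Lambda$. This fraction is a product over the parts. Call a part *deficient* if $R'_\Lambda\not\subseteq\prod_{u\in\Lambda}\Gamma(u)$. A deficient part contributes a factor of at most $1-1/((\Delta+1)k)$, so there are at most $(\Delta+1)k\ln w$ such parts.

Reset $W(u)$ to $\Gamma(u)$ on $\Lambda_0$ and on the deficient parts. Everywhere else we already have $W(u)\subseteq\Gamma(u)$. □

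### 6.2 Bounding the Number of Marks.

**Proof of Thm 2.** Apply Lemma 5 after every round. Put $\rho=3/\ln^2\Delta$ and $z=\rho n$, so that $r=4\rho\Delta$. Let $Z$ be the set of marked vertices. The vertices with a given label form an independent set, so at most $|A|\cdot3n\ln\Delta/\Delta\le z$ vertices are labeled.

For any $X\subseteq V$, the eigenvalue bound gives

$$\sum_v\left(|N(v)\cap X|-\frac{\Delta|X|}n\right)^2\le9\Delta|X|.$$

If $|X|\le2z$ then $\Delta|X|/n\le r/2$, and so at most $72\Delta z/r^2\le z/16$ vertices have more than $r$ neighbors in $X$. Together with $(*)$ this gives the following.

$(**)$ *If $|Z|\le z$ and at most $z/16$ vertices are unlucky, then at most $z/8$ vertices are not rich.*

We now list three kinds of bad event. Each has probability at most $\exp(-n/\Delta^7)$.

The first is that more than $z/16$ vertices are unlucky at a given time. A greedy choice then finds $a=\lceil z/(16\Delta^2)\rceil$ unlucky vertices with disjoint neighborhoods. By Lemma 4 the probability is at most $(en/a)^ae^{-\kappa\Delta a}\le e^{-a}$.

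The second is that more than $8b/\Delta^2$ steps of a given round are not isolated. The number of steps within distance two of an earlier step of the round is dominated by a binomial variable with parameters $b$ and $2/\Delta^2$. The same holds with "later" in place of "earlier". The Chernoff bound gives probability at most $2\exp(-2b/(3\Delta^2))$. When this event does not occur, the number of resets is at most

$$\frac{8(\Delta+1)b}{\Delta^2}+\frac{(\Delta+1)^2kn}{\Delta^9}=O(b/\Delta)\le\frac{\rho b}8.$$

The third is that the changes in $|Z|$ during the steps of a given round exceed the sum of their conditional means by more than $\rho b/8$ in total. Each change lies in $[-1,1]$, so the Azuma–Hoeffding inequality gives probability at most $\exp(-\rho^2b/128)$.

We claim that until a bad event occurs, $|Z|\le3z/4$ after the resets of each round. This is true at time zero. If a round starts with $|Z|\le z/2$, it ends with $|Z|\le z/2+2b\le3z/4$.

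If it starts with $z/2<|Z|\le3z/4$, then $3z/8\le|Z|\le z$ throughout its steps. An updated vertex ends up marked exactly when it is not rich. By $(**)$, the conditional mean change in $|Z|$ at each step is therefore at most

$$\frac{z/8-3z/8}n=-\frac\rho4.$$

The steps of the round thus decrease $|Z|$ by at least $\rho b/8$, and the resets increase it by at most that much. This proves the claim.

Let $y=n/\Delta^9\ge1$, and let $t$ be the first end of a round with $t\ge e^y$. The probability of a bad event by time $t$ is at most

$$3(e^y+b+1)e^{-\Delta^2y}\le9\Delta^5e^{y-\Delta^2y}\le e^{-y}.$$

If none occurs, then by $(**)$ the auxiliary box has a rich vertex at time $t$. This box is contained in $S_t$, so $T>t$. □

## 7 A Bounding Chain with $\Delta$ Special Colors

Fix a set $A$ of $\Delta$ special colors. The COMPRESS update of Bhandari and Chakraborty [1] can be described as follows. Draw a uniform ordinary color $c$, a uniform number $\xi\in[0,1]$, and a uniform ordering of $A$. Suppose $x$ contains $d$ distinct colors. If $c$ is absent from $x$ and $\xi\le(k-\Delta)/(k-d)$, return $c$. Otherwise return the first color of $A$ absent from $x$.

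This is well defined, because if $x$ contains all of $A$ then $d=\Delta$ and the first case applies. Each available ordinary color is returned with probability $1/(k-d)$, and the available special colors share the remaining probability equally. So this is a heat bath update. It is symmetric in the sense of section 2.1, and its values lie in $A\cup\{c\}$.

Our chain takes Huber's step at an uncrowded vertex. At a crowded vertex it uses COMPRESS, with new list $A\cup\{c\}$.

**Proof of Thm 4.** By Lemma 2 it suffices to verify (2). Condition on a history, up to the last update of $u_i$, in which $E_i$ holds. The set $A$ and the lists of $u_1,\dots,u_i$ together contain at most $3\Delta$ colors. For $v$ to be crowded, the later lists must contain more than $k-11\Delta\ge k/2$ ordinary colors.

Given the past, the number of ordinary colors in a new list is dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $p=8\Delta/k$. For COMPRESS this number is one. For Huber's step at an uncrowded vertex, each color read is free with probability at least $p$.

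A sum of $\Delta$ independent such variables exceeds $k/2$ only if $\lfloor k/2\rfloor$ independent trials with success probability $p$ give fewer than $\Delta$ successes. The mean number of successes is at least $3.9\Delta$. By the Chernoff bound the probability is at most $\exp(-2.9^2\Delta/7.8)\le e^{-\Delta}$, which is (2). □

## References

[1] S. Bhandari and S. Chakraborty. Improved bounds for perfect sampling of $k$-colorings in graphs. In *Proceedings of STOC*, 2020. arXiv:1909.10323; preliminary version arXiv:1909.10323v1.

[2] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *Proceedings of FOCS*, 1997.

[3] T. Ding, H. Liu, Y. Yin, and C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. In *Proceedings of ICALP*, 2026. arXiv:2511.04982.

[4] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13(2):99–124, 1998.

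[5] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

[6] A. Frieze and T. Łuczak. On the independence and chromatic numbers of random regular graphs. *Journal of Combinatorial Theory, Series B*, 54:123–132, 1992.

[7] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

[8] O. Häggström and K. Nelander. On exact simulation of Markov random fields using coupling from the past. *Scandinavian Journal of Statistics*, 26:395–411, 1999.

[9] M. Huber. Exact sampling and approximate counting techniques. In *Proceedings of STOC*, 1998.

[10] V. Jain, A. Sah, and M. Sawhney. Perfectly sampling $k\ge(8/3+o(1))\Delta$-colorings in graphs. In *Proceedings of STOC*, 2021. arXiv:2007.06360.

[11] M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures and Algorithms*, 7(2):157–165, 1995.

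[12] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] L. Péron and L. Budzynski. Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300, 2026.

[14] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.
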